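# Latent Set Prediction under Label Noise: A Convergence Dichotomy and NP-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent set prediction (LSP) matches predictions to ground truths in a learned latent space. Preechakul et al. proved that it converges, thanks to gradient cloning, when there is a single ground truth set and the latent vectors follow their gradients exactly. We ask whether convergence survives when the same input is occasionally labeled with other sets. We keep the exact updates and study full-batch gradient cloning with task loss $\frac12\|s-y\|^2$, latent loss strengths $0\le\beta\le\gamma$, and matching cost $\|s-g\|^p$ for $p\ge1$. The published method has $p=1$. We prove that LSP with an admissible constant step converges on all instances if and only if $(p,\gamma)=(2,1)$, the case in which the learned cost becomes the task loss itself. For every other choice there are planar instances, with at most six heads and arbitrarily small noise rate $\delta$, on which the prediction oscillates forever. This happens from every initialization and under every admissible step schedule. The amplitude is of order $\delta$, which is the largest possible. For $p=1,\gamma\ge1$ and for $p=2,\gamma>1$, deciding whether LSP has a fixed point is NP-hard, even approximately.

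## 1 Introduction

A set predictor outputs several elements in no particular order. To train it, one must decide which prediction head answers for which ground truth element. Permutation invariant training (PIT) [2] takes the assignment with the smallest task loss. The assignment step and the gradient step then decrease one objective, however inconsistent the labels are. For sets of $N$ sequences, however, PIT needs $N^2$ teacher forcing passes.

**Latent set prediction** (LSP), due to Preechakul et al. [1], needs only $N$. It encodes each ground truth element as a guiding vector and matches heads to these vectors by Euclidean distance. A latent loss pulls matched pairs together, and **gradient cloning** gives each guiding vector the task gradient of its head. With exact updates, the gaps between matched pairs decay geometrically, and a smooth Polyak–Łojasiewicz loss converges at a linear rate [1, Theorem 4.1].

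That proof treats one ground truth set. In applications such as the radiology reports of [1], the input does not determine the labels. A head then serves different labels in different reports, and the gaps cannot all close.

Can the theorem be extended to such data, perhaps with other loss strengths, a decaying step size, or a squared distance? We answer this for the squared task loss, with exact full-batch updates and $0\le\beta\le\gamma$. Our contributions are as follows:

1. We show that under noise of rate $\delta$, LSP ends up within $O(\delta)$ of the clean labels.
2. We show that it need not converge there. With one exception, every choice of matching exponent and loss strengths has an instance on which all runs oscillate with amplitude $\Omega(\delta)$. In the exceptional case LSP reduces to PIT.
3. We show that deciding whether a fixed point exists is NP-hard for a range of parameters that includes the default matching cost and loss strengths of [1]. For those defaults two heads suffice.

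## 2 Related works

**Matching stability.** The closest result is the convergence theorem of [1]. We know of no later analysis of LSP with several ground truths per input. The warning that an assignment cost should agree with the loss appears in [1], and Chen et al. [4] act on it for DETR [3]. Unstable matching in detectors has been studied experimentally [5, 6]. Our results prove that such disagreement can remove every fixed point, even when the cost is learned.

**Barycenters.** With the squared loss, PIT on one input is a Wasserstein barycenter iteration. Its descent property is well known [7, 8]. The positive half of our dichotomy is that argument with a vanishing error term.

**Copied gradients.** Gradient cloning and the asymmetric latent loss resemble the straight-through estimator and the commitment loss of VQ-VAE [9], whose optimization difficulties are examined in [10].

**Threshold networks.** Asymmetric networks of threshold units can oscillate [11], and their stability questions are computationally hard [12]. Deciding whether a signed sum of absolute values of linear forms is ever positive is also NP-hard [13, 14]. Our constructions draw on these ideas. The new step is to show that LSP enters such a network from every initialization.

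## 3 LSP with Several Ground Truths

### 3.1 Notations

Fix one input. There are finitely many **labels**. Each has a target vector in $\mathbb R^C$, which we denote by the same letter, and two labels may share a vector. The task loss is $\frac12\|s-y\|^2$, which satisfies the assumptions of [1].

An **instance** is a distribution over $N$-element sets $Y$ of labels, with $q_y=\Pr(y\in Y)>0$ for every label $y$. It is **$\delta$-noisy** if some set $Z$, the **clean set**, has probability at least $1-\delta$.

A **state** consists of **heads** $s_1,\dots,s_N\in\mathbb R^C$ and a **guide** $g_y\in\mathbb R^C$ for each label. There is one guide per label because the encoder of [1] sees the label and the input, but not the rest of the set. For each $Y$, LSP picks a bijection

$$\pi_Y\in\operatorname*{argmin}_{\pi:Y\to\{1,\dots,N\}}\ \sum_{y\in Y}\|s_{\pi(y)}-g_y\|^p, \tag{1}$$

with ties broken arbitrarily.

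### 3.2 Training dynamics

Let $y_j=\pi_Y^{-1}(j)$ and $\bar s_y=\mathbb E[s_{\pi_Y(y)}\mid y\in Y]$. Averaging the gradient cloning update of [1] over $Y$ gives the directions

$$U_j=\mathbb E\big[(y_j-s_j)+\beta(g_{y_j}-s_j)\big],\qquad U_y=q_y\big[(y-\bar s_y)+\gamma(\bar s_y-g_y)\big]. \tag{2}$$

A **run** starts anywhere and repeats $s_j\leftarrow s_j+\eta_tU_j$, $g_y\leftarrow g_y+\eta_tU_y$. Throughout the paper, parameters are **admissible**:

$$p\ge1,\quad \gamma>0,\quad 0\le\beta\le\gamma,\quad 0<\eta_t\le\frac1{1+\beta+\gamma},\quad \sum_t\eta_t=\infty .$$

The defaults of [1] are $p=1$, $\beta=0.1$ and $\gamma=1$.

A state is **$\varepsilon$-stationary** if, for some optimal assignments, all vectors in (2) have norm at most $\varepsilon$. A **fixed point** is a $0$-stationary state. The limit of a convergent constant-step run is a fixed point, because some family of assignments recurs infinitely often and is still optimal in the limit.

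## 4 Convergence analysis

This section states the results and explains their mechanism. Complete proofs are in the Appendix.

### 4.1 What survives under noise

Rare sets perturb the gap contraction of [1] only slightly.

**Theorem 4.1.** *There is a constant $K=K(\beta,\gamma)$ such that every run on a $\delta$-noisy instance with target vectors of norm at most $M$ satisfies*

$$\limsup_{t\to\infty}\ \max_{z\in Z}\|s_{\pi_Z(z)}-z\|\le KNM\delta .$$

### 4.2 Impact of a switch

Suppose that heads 1 and 2 are close together and that a rare set offers them two labels $a$ and $b$. The assignment is decided by the sign of $\langle n,s_1-s_2\rangle$, where the **read vector** $n$ depends on the guides and the matching cost. The decision then pushes $s_1-s_2$ along plus or minus a **write vector** $d$, proportional to $a-b+\beta(g_a-g_b)$.

In PIT both vectors are parallel to $a-b$. In LSP they can differ for two reasons. If $p\ne2$, the matching cost weighs near and far labels differently from the loss. If $\gamma\ne1$, a guide at rest satisfies

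$$g_y=\frac1\gamma\,y+\Big(1-\frac1\gamma\Big)\bar s_y ,$$

so it depends on the heads that served its label in other sets. An angle between $n$ and $d$ acts as a torque on the two heads.

### 4.3 A dichotomy for convergence

**Theorem 4.2.** *(a) If $(p,\gamma)=(2,1)$, every constant-step run on every instance converges.*

*(b) If $(p,\gamma)\ne(2,1)$, there are a set $Z$ and a finitely supported distribution $\nu$, with labels in $\mathbb R^2$, and constants $c,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, and let $Y$ equal $Z$ with probability $1-\delta$ and be drawn from $\nu$ otherwise. Then in every run, the difference of some two heads has accumulation points $D,D'$ with*

$$\min\{\|D-D'\|,\|D+D'\|\}\ge c\,\delta .$$

*If $\beta=0$ or $\gamma=1$, this difference winds around the origin infinitely often. One can take $N=2$ for $p\ne2$ and $N=6$ for $p=2$. The conclusions persist if each target vector is moved by at most $\delta^2$.*

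In case (b) the prediction does not converge even as an unordered set, and there is no fixed point. By Theorem 4.1, the order $\delta$ of the amplitude is optimal.

In case (a) the guides converge to the target vectors, so the matching cost becomes the task loss, up to a factor of two. This case requires $\gamma$ to equal the curvature of the loss: for the loss $\frac L2\|s-y\|^2$, dividing (2) by $L$ moves the exception to $\gamma=L$.

### 4.4 Hardness of finding a fixed point

One might hope that a better optimizer finds a fixed point whenever there is one. Recall that deciding whether a 3-uniform hypergraph has a 2-coloring with no monochromatic edge is NP-complete [15].

**Theorem 4.3.** *Fix rational $0\le\beta\le\gamma$, and let either $p=1,\gamma\ge1$ or $p=2,\gamma>1$. From a 3-uniform hypergraph one can compute in polynomial time an instance and a number $\varepsilon>0$, with $1/\varepsilon$ and all target norms polynomially bounded, such that:*

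1. *If the hypergraph is 2-colorable, there is a fixed point with pairwise distinct heads.*
2. *Otherwise there is no $\varepsilon$-stationary state, and in any convergent run two heads have the same limit.*

*For $p=1$ the instance has $N=2$.*

Hence, unless P = NP, no polynomial-time algorithm outputs an $\varepsilon$-stationary state with its assignments on all such instances that have a fixed point. In contrast, let

$$\mathcal R(S)=\mathbb E\min_\pi\tfrac12\sum_{y\in Y}\|s_{\pi(y)}-y\|^2$$

be the PIT risk of the heads $S$. With step $\eta\le1$, PIT makes its own update direction smaller than $\varepsilon$ within $O(1+\mathcal R(S_0)/(\eta\varepsilon^2))$ steps on every instance (Appendix A.4).

## 5 An example with three annotators

The absence of fixed points can be checked by hand on a small instance. Let $p=\gamma=1$, let $\beta$ be arbitrary, and take three equally likely sets:

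$$\{(7,1),(1,1)\},\qquad\{(-1,7),(-1,1)\},\qquad\{(-3,-5),(-3,-5)\}.$$

At a fixed point, (2) gives $g_y=y$, and each head is the mean of its three labels. There are two cases.

- If $(7,1)$ and $(-1,7)$ share a head, that head is at $(1,1)$ and the other is at $(-1,-1)$. The first set pays $6+2\sqrt2$, but would pay only $\sqrt{68}$ after a switch.
- Otherwise the head of $(-1,7)$ is at $(-1,1)$ and the other is at $(1,-1)$. Now the second set pays $6+2\sqrt2$ instead of $\sqrt{68}$.

So there is no fixed point, and no constant-step run converges. The inequalities are strict, so this also holds for all nearby labels.

## 6 Broader Impact and Limitation

Switches that persist late in training need not indicate a weak encoder or a poor learning rate. They occur here with an unconstrained encoder and exact gradients.

Our negative results concern convergence and do not show that LSP predicts badly. Theorem 4.1 limits the damage under small noise. The instances are worst-case, and $\delta_0$ depends on the hyperparameters, so we do not exclude tuning $\gamma$ separately for each dataset. We do not analyze neural networks, minibatch sampling, or the rejection variant of gradient cloning.

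## 7 Conclusion

The convergence of LSP depends on each input having one ground truth set. In the model studied here, the guarantee extends to noisy labels only as approximation within $O(\delta)$. Convergence on all data holds exactly when LSP reproduces the matching cost of PIT.

# Appendix

## A Proofs

### A.1 Setup

Write $r=1/\gamma$, $\lambda=\beta|1-r|$ and $q_{\min}=\min_yq_y$. Since $\beta\le\gamma$, we have $\lambda<1+\beta$. The guide direction can be written as

$$U_y=q_y\gamma\,\big(ry+(1-r)\bar s_y-g_y\big). \tag{3}$$

In an **$\varepsilon$-run**, each $U_j$ may be perturbed at every step by a vector of norm at most $\varepsilon$, and each $U_y$ by one of norm at most $q_y\varepsilon$. We use this notion in two ways. A $q_{\min}\varepsilon$-stationary state is a constant $\varepsilon$-run. A run on an instance whose target vectors were moved by at most $\varepsilon$ is an $\varepsilon$-run on the original instance.

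We repeatedly use the following elementary fact. If $x_t\ge0$, $0<c\eta_t\le1$ and $\sum_t\eta_t=\infty$, then

$$x_{t+1}\le(1-c\eta_t)x_t+\eta_tb_t\quad\Longrightarrow\quad\limsup x_t\le\frac1c\limsup b_t. \tag{4}$$

**Lemma A.1.** *If all target norms are at most $M$ and $\varepsilon\le M$, then in every $\varepsilon$-run all heads and guides eventually have norm $O(M)$, with a constant depending only on $\beta,\gamma$. This holds for arbitrary assignments. If the assignments are frozen, the unperturbed update has a fixed point.*

*Proof.* Choose $\omega>|1-r|$ with $\beta\omega<1+\beta$, and put

$$X=\max\{\max_j\|s_j\|,\ \max_y\|g_y\|/\omega\}.$$

One step gives

$$\|s_j^+\|\le X-\eta_t\big((1+\beta-\beta\omega)X-2M\big),$$

$$\|g_y^+\|/\omega\le X-\eta_tq_y\big(\gamma(1-|1-r|/\omega)X-2M/\omega\big).$$

Let $c>0$ be the smaller of $1+\beta-\beta\omega$ and $\gamma(1-|1-r|/\omega)$, and let $X_*=2M\max(1,1/\omega)/c$. Then

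$$(X^+-X_*)_+\le(1-c\,q_{\min}\eta_t)(X-X_*)_+ ,$$

and (4) applies. With frozen assignments the update is affine. The same estimate with $M=0$ shows that its linear part is a contraction in the norm $X$. $\square$

### A.2 Proof of Theorem 4.1

We prove a slightly stronger statement.

**Lemma A.2.** *On a $\delta$-noisy instance with target norms at most $M$, consider an $\varepsilon$-run with $\varepsilon\le M$. For $z\in Z$, the quantities $\|s_{\pi_Z(z)}-z\|$ and $\|g_z-z\|$, and the step lengths of the heads, have limit superior $O(N(M\delta+\varepsilon))$. The constant depends only on $\beta,\gamma$.*

*Proof.* Put $x_z=s_{\pi_Z(z)}$ and $e_z=x_z-g_z$. By Lemma A.1, the directions applied to this head and this guide are eventually

$$z-x_z-\beta e_z+O(M\delta+\varepsilon)\qquad\text{and}\qquad z-x_z+\gamma e_z+O(M\delta+\varepsilon).$$

As in [1], the task gradients cancel in the difference. Under the old assignment, the new gap is

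$$(1-\eta_t(\beta+\gamma))e_z+\eta_t\,O(M\delta+\varepsilon).$$

Reassigning cannot increase $E=(\sum_z\|e_z\|^p)^{1/p}$. So (4) gives $\limsup E=O(N(M\delta+\varepsilon))$. Next,

$$g_z^+-z=(1-\eta_t)(g_z-z)+\eta_t\big((\gamma-1)e_z+O(M\delta+\varepsilon)\big),$$

and (4) bounds $g_z-z$. The bounds on $x_z-z$ and on the step lengths follow. $\square$

### A.3 Instances that simulate threshold networks

We build two types of instance. Each has $m$ **gates**, and gate $k$ has two labels $a_k,b_k$ of its own, a read vector $n_k$ and a write vector $d_k$. The set $Y$ is $Z$ with probability $1-\delta$ and is drawn from $\nu$ otherwise.

**Type I ($p\ne2$).** Let $N=2$, and let $Z=\{o,o'\}$ consist of two labels with vector $0$. Given nonzero vectors $a_k,b_k$, let $\nu$ be uniform on the **gate sets** $\{a_k,b_k\}$. With $J(x)=\|x\|^{p-2}x$, define

$$n_k=J(a_k)-J(b_k),\qquad d_k=a_k-b_k,\qquad\kappa=(1+\beta r)/m .$$

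**Type II ($p=2$, $\gamma\ne1$).** Here $n_k,d_k\in\mathbb R^C$ are prescribed arbitrarily, with $C\ge2$. Let $N=2C+2$. The clean set consists of the vectors $\pm\mathbf e_1,\dots,\pm\mathbf e_C$ and two labels $o,o'$ with vector $(\frac35,\frac45,0,\dots,0)$. These are unit vectors, and distinct ones have inner product at most $4/5$. Each $z\in Z$ has a **far copy** $\tilde z$, a new label with vector $\Lambda z$. The number $\Lambda\ge1$ is fixed below. Define

$$a_k=-b_k=\frac\tau2(d_k-\beta n_k),\qquad \bar z_{a_k}=-\bar z_{b_k}=\frac{\tau n_k-2ra_k}{1-r},\qquad\kappa=\frac\tau{3m},$$

where $\tau>0$ is small enough that $\|a_k\|\le1$ and $\|\bar z_{a_k}\|\le1/(2C)$ for all $k$.

The $k$-th **gate set** consists of $a_k$, $b_k$ and the far copies of all $\pm\mathbf e_i$. An **anchor set** for a gate label $y$ is drawn as follows. Choose $z=\pm\mathbf e_i$ with probability $\frac1{2C}\pm\frac12(\bar z_y)_i$, so that $\mathbb Ez=\bar z_y$. Take $y$ together with all far copies except $\tilde z$. The distribution $\nu$ picks $k$ uniformly and returns, with probability $1/3$ each, the $k$-th gate set, an anchor set for $a_k$, or an anchor set for $b_k$.

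We call $(o,o')$, and in Type II also $(\tilde o,\tilde o')$, a pair of **twins**. Twins always occur together, and no set contains both pairs.

**Lemma A.3.** *For either type and any $0<\xi<1$, there are $\delta_0,B>0$ such that the following holds for $0<\delta\le\delta_0$. In every $\delta^2$-run, the heads can be numbered so that $w_t=(s_1-s_2)/(\kappa\delta)$ satisfies $\limsup\|w_t\|\le B$ and, for all large $t$,*

$$w_{t+1}=w_t+\eta_t\big(f_t-(1+\beta)w_t+v_t+\zeta_t\big),\qquad f_t=\sum_k\sigma_{k,t}d_k,\qquad\|\zeta_t\|\le\xi. \tag{5}$$

*The signs $\sigma_{k,t}\in\{\pm1\}$ obey*

$$\sigma_{k,t}\langle n_k,w_t\rangle\ge|\langle n_k,w_t\rangle|-\xi\|w_t\|, \tag{6}$$

*and for every orthogonal projection $P$,*

$$\limsup\|Pv_t\|\le\lambda\limsup\|Pw_t\|. \tag{7}$$

*For fixed $\beta,\gamma$ and $p\in\{1,2\}$, one can take $1/\delta_0$ polynomial in $m$, $C$, $1/\xi$, the norms of the given vectors and, in Type I, the reciprocals of $\|a_k\|,\|b_k\|$.*

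*Proof.* All estimates are for large $t$. The implied constants do not depend on $\delta$ or on the run.

*Step 1: assignments.* By Lemma A.2, each head is within $O(\delta)$ of a clean vector and moves by $O(\delta)$ per step. For small $\delta$ it therefore stays near one clean vector, its **home**. Let heads 1 and 2 be the two with home $o$.

Call an assignment **proper** if every clean label $z$ and every far copy $\tilde z$ receives a head with home $z$. Lemma A.2 shows that $\pi_Z$ is proper. In Type I every assignment is proper.

In Type II the heads have norm at most 2. By (3) and (4), there is $A\ge r$, depending only on $\gamma$, such that $\|g_y\|\le A$ for gate labels and $\|g_{\tilde z}-r\Lambda z\|\le A$ for far copies. Since $p=2$, an optimal assignment for a gate set or an anchor set maximizes

$$\sum_{y\in Y}\langle s_{\pi(y)},g_y\rangle=r\Lambda\sum_{\tilde z\in Y}\langle s_{\pi(\tilde z)},z\rangle+R(\pi),\qquad|R(\pi)|\le2NA .$$

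Suppose each head is within $1/(20N)$ of its home. Then the last sum is larger for any proper assignment than for any improper one by at least $\frac15-\frac1{10}$. Fix $\Lambda=41NA/r$. For small $\delta$, every optimal assignment is then proper.

Consequently heads 1 and 2 always receive a pair of twins or a pair $a_k,b_k$. In an anchor set, the gate label receives the head whose home is the chosen $z$. Let $\sigma_k=1$ if $a_k$ receives head 1 in its gate set, and $\sigma_k=-1$ otherwise.

*Step 2: guides.* For a gate label $y$, Step 1 gives $\bar s_y=h_y+O(\delta)$, where $h_y=0$ in Type I and $h_y=(o+\bar z_y)/2$ in Type II. By (3) and (4),

$$g_y=ry+(1-r)h_y+O(\delta).$$

In Type II this gives $g_{a_k}-g_{b_k}=\tau n_k+O(\delta)$. In both types,

$$\Pr(k\text{-th gate set})\cdot\big(a_k-b_k+\beta(g_{a_k}-g_{b_k})\big)=\kappa\delta\,(d_k+O(\delta)). \tag{8}$$

*Step 3: signs.* Let $x(u)=s_2+u(s_1-s_2)$. The cost of $\sigma_k=-1$ minus the cost of $\sigma_k=1$ equals

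$$p\int_0^1\big\langle J(g_{a_k}-x(u))-J(g_{b_k}-x(u)),\ s_1-s_2\big\rangle\,du .$$

This is a positive multiple of $\langle n_k',w\rangle$ for some $n_k'=n_k+O(\delta)$. In Type II, that holds because $J$ is the identity. In Type I, it holds because $x(u)=O(\delta)$ and $J$ is positively homogeneous and smooth away from $0$. Optimality gives $\sigma_k\langle n_k',w\rangle=|\langle n_k',w\rangle|$, and (6) follows once $2\|n_k'-n_k\|\le\xi$.

*Step 4: twins.* Consider a pair of twins that occurs with probability $q$, and let $\Delta$ be the difference of their guides. Let $\bar\sigma\in[-1,1]$ be the conditional mean of the sign recording whether the first twin receives head 1. The pair contributes $\beta q\bar\sigma\Delta$ to $U_1-U_2$, and

$$\Delta^+=(1-\eta_tq\gamma)\Delta+\eta_tq\big((\gamma-1)\bar\sigma(s_1-s_2)+O(\delta^2)\big).$$

Let $\Delta'$ solve the same recursion without the last term, starting from the value of $\Delta$ at some large time. By (4), $\Delta-\Delta'=O(\delta^2)$ and

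$$\limsup\|P\Delta'\|\le|1-r|\limsup\|P(s_1-s_2)\|.$$

Define $v=\frac\beta{\kappa\delta}\sum q\bar\sigma\Delta'$, summed over the pairs of twins. Since $\sum q\le1$, this satisfies (7).

The remaining terms of $U_1-U_2$ are $-(1+\beta)(s_1-s_2)$ and the terms (8), multiplied by $\sigma_k$. Dividing by $\kappa\delta$ yields (5) with $\zeta_t=O(\delta)$. The bound $B$ comes from Lemma A.2.

Finally, let $p\in\{1,2\}$ and choose $\tau$ inverse polynomial. Then $N$, $\Lambda$, $1/\kappa$ and the local Lipschitz constants of $J$ are polynomially bounded in the stated quantities. So are all constants above. $\square$

### A.4 Proof of Theorem 4.2

**Part (a).** For $\gamma=1$, (3) gives $g_y-y=O(\alpha^t)$ for some $\alpha<1$. The heads $S_t$ are bounded by Lemma A.1. Using the assignments of step $t$, let $\bar Y_t=(\mathbb E\,y_j)_j$ and

$$Q_t(S)=\tfrac12\,\mathbb E\sum_j\|s_j-y_j\|^2=\tfrac12\|S-\bar Y_t\|^2+\text{const}_t .$$

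We have $\mathcal R\le Q_t$ everywhere. Since $p=2$, we also have $Q_t(S_t)\le\mathcal R(S_t)+O(\alpha^t)$. By (2),

$$S_{t+1}-\bar Y_t=(1-\eta(1+\beta))(S_t-\bar Y_t)+O(\alpha^t).$$

Therefore

$$\mathcal R(S_{t+1})\le\mathcal R(S_t)-\tfrac\eta2\|S_t-\bar Y_t\|^2+O(\alpha^t).$$

Summing gives $S_t-\bar Y_t\to0$, and hence $S_{t+1}-S_t\to0$ and $\bar Y_{t+1}-\bar Y_t\to0$. As $\bar Y_t$ takes finitely many values, it is eventually constant, and $S_t$ converges to it.

For PIT, the same descent inequality holds without the error term. This gives the step count in Section 4.4.

**Part (b).** We start from planar vectors $n,d$ such that the angle $\theta$ from $n$ to $d$ satisfies $0<|\theta|<\pi/2$.

- For $p\ne2$, use Type I with $a=(1,0)$ and $b=(0,2)$. Then $n=(1,-2^{p-1})$ and $d=(1,-2)$.
- For $p=2$ and $\gamma\ne1$, use Type II with $n=(1,0)$ and $d=(1,1)$.

Let $R_\varphi$ denote rotation by $\varphi$. Gate $k$ is the image of these data under $R_{\pi k/m}$, for $k=1,\dots,m$. We take $m$ to be a power of two with

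$$\frac{2m}\pi\|d\|\min(\cos\theta,|\sin\theta|)\ge8\|d\|+1 .$$

The minimal polynomial of $e^{i\pi/m}$ has degree $m$, so no signed sum $\sum_k\pm d_k$ vanishes. Let $c_0\in(0,1]$ be a lower bound on the norms of these sums. Apply Lemma A.3 with $\xi=\min(c_0/4,\|n\|/m)$. We argue for $\delta^2$-runs, which covers the claim about moved target vectors.

*The torque.* Write $\hat w=w/\|w\|$, and let $T$ be the quarter turn in the direction of $\theta$. We claim that whenever $w\ne0$ and (6) holds,

$$\langle f,\hat w\rangle\ge1\qquad\text{and}\qquad\langle f,T\hat w\rangle\ge1. \tag{9}$$

Consider the function $\varphi\mapsto\operatorname{sign}\langle R_\varphi n,w\rangle\,R_\varphi d$, taken right-continuous. It has period $\pi$. Over one period, its integral is $2\|d\|R_\theta\hat w$ and its total variation is $(\pi+2)\|d\|$. Its sum over the points $\pi k/m$ is therefore within $(\pi+2)\|d\|$ of $\frac{2m}\pi\|d\|R_\theta\hat w$.

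All indices but at most one satisfy $|\langle n_k,\hat w\rangle|\ge\|n\|\sin\frac\pi{2m}\ge\xi$. For these, (6) forces $\sigma_k=\operatorname{sign}\langle n_k,w\rangle$. Hence $\|f-\frac{2m}\pi\|d\|R_\theta\hat w\|\le8\|d\|$, and (9) follows from the choice of $m$.

*The heads do not merge.* Let $c_1=c_0/(8(1+\beta))$, and suppose $\limsup\|w_t\|<c_1$. By (7), eventually

$$\|-(1+\beta)w_t+v_t+\zeta_t\|\le c_0/2 .$$

If $w_t=0$, then $w_{t+1}\ne0$, because $\|f_t\|\ge c_0$. If $w_t\ne0$, then (9) gives $\|w_{t+1}\|\ge\|w_t\|+\eta_t/2$. So $\|w_t\|\to\infty$, a contradiction. Thus $w_t$ has an accumulation point $w_*$ with $\|w_*\|\ge c_1$.

*The heads do not settle.* Let $0<\rho\le c_1/2$, and suppose that every late $w_t$ is within $\rho$ of $w_*$ or of $-w_*$. Put $u=T\hat w_*$. Then $|\langle w_t,u\rangle|\le\rho$, and by (7) eventually $|\langle v_t,u\rangle|\le(1+\beta)\rho$.

When $w_t$ is near $\pm w_*$, we have $\|\hat w_t\mp\hat w_*\|\le2\rho/c_1$. So (5) and (9) give

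$$\pm\langle w_{t+1}-w_t,u\rangle\ge\eta_t\Big(1-\frac{2m\|d\|\rho}{c_1}-2(1+\beta)\rho-\frac14\Big)\ge\frac{\eta_t}2 \tag{10}$$

for small $\rho$. The left side is at most $2\rho$, so $\eta_t\le4\rho$.

The bracket in (5) is eventually bounded by a constant independent of $\delta$ and of the run. For small $\rho$, the steps of $w_t$ are therefore shorter than $c_1$, and $w_t$ cannot pass from one ball to the other. The sign in (10) is then eventually constant, so $\langle w_t,u\rangle$ is unbounded. This is a contradiction.

Hence some accumulation point of $w_t$ is at distance at least $\rho$ from both $w_*$ and $-w_*$. The choice of $\rho$ did not depend on $\delta$ or the run, so we may take $c=\kappa\rho$.

*Winding.* If $\beta=0$ or $\gamma=1$, then $\lambda=0$, so $v_t\to0$. As above, a late $w_t=0$ is followed by $w_{t+1}\ne0$. For late $w_t\ne0$, (9) gives $\langle w_{t+1},T\hat w_t\rangle\ge\eta_t/2$. Each step thus turns $w_t$ in the same direction, by an angle in $(0,\pi)$ whose sine is at least $\eta_t/(2(B+1))$. These angles sum to infinity. $\square$

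### A.5 Proof of Theorem 4.3

**A function that encodes colorings.** Let the hypergraph have $\ell$ vertices. On $\mathbb R^\ell$, consider the following pairs $(\phi,\phi')$ of linear forms:

- $(2x_i,\ 3x_j)$ for every ordered pair $i\ne j$;
- $(x_i+x_j+x_k,\ 2x_i)$ for every edge $\{i,j,k\}$, with $i$ its smallest vertex.

Define

$$H(x)=\sum\big(|\phi+\phi'|+|\phi-\phi'|-2|\phi'|\big)=2\sum\big(|\phi|-|\phi'|\big)_+,\qquad F(x)=\|x\|_1-5\ell\,H(x).$$

Expanding gives $F(x)=\sum_kc_k|\langle\psi_k,x\rangle|$, with polynomially many terms. The $c_k$ are nonzero integers and the $\psi_k$ are nonzero integer vectors, all polynomially bounded.

**Lemma A.4.** *If $\chi\in\{\pm1\}^\ell$ is a proper 2-coloring, then every $\langle\psi_k,\chi\rangle$ is nonzero and $\nabla F(\chi)=\chi$. If there is no proper 2-coloring, then $F(x)\le-\|x\|_1$ for all $x$.*

*Proof.* At a proper coloring, $(|\phi|,|\phi'|)$ equals $(2,3)$ or $(1,2)$. So none of the forms in the expansion vanishes, and $H=0$ near $\chi$.

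Suppose there is no proper coloring. Let $\|x\|_\infty=1$, and suppose that $|\phi|-|\phi'|<1/5$ for all pairs. The first family gives $|x_j|>3/5$ for all $j$. Some edge $\{i,j,k\}$ is monochromatic under the signs of $x$, and its pair has

$$|\phi|-|\phi'|=|x_j|+|x_k|-|x_i|>1/5 ,$$

a contradiction. By homogeneity, $H(x)\ge\frac25\|x\|_\infty\ge\frac2{5\ell}\|x\|_1$ for all $x$. $\square$

**The instance.** Let $C=2\ell$ and write $w=(x,x')$. We use two families of gates:

- for each term of $F$, a gate with $n=(\psi_k,0)$ and $d=(0,c_k\psi_k)$;
- for each vertex $i$, a gate with $n=(0,\mathbf e_i)$ and $d=(\mathbf e_i,0)$.

Let $\xi$ be a sufficiently small inverse polynomial. In particular, we require $\xi\le1/4$ and $\xi(\ell+\sum_k|c_k|)\le1/2$.

For $p=2$, use Type II directly. For $p=1$, use Type I with $a=2d-\tau'n$ and $b=d-\tau'n$ for each gate. Then $a-b=d$. Since $n\perp d$ and $\|d\|\ge1$, for small $\tau'>0$ we have

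$$\frac{2\|d\|}{\tau'}\big(J(a)-J(b)\big)=n+O(\tau'\|n\|^2).$$

So Lemma A.3 with tolerance $\xi'$ gives (6) for the intended vectors $n$, with tolerance $2\|d\|\xi'/\tau'+O(\tau'\|n\|^2)$. Inverse polynomial choices of $\tau'$ and then $\xi'\le\xi$ make this at most $\xi$.

In both cases, (5)–(7) hold for an inverse polynomial $\delta$. All data can be taken rational, and $q_{\min}$ is at least inverse polynomial. Put $\varepsilon=q_{\min}\delta^2$.

**If there is no coloring.** Let $Tw=(x',-x)$, which is orthogonal to $w$ and has the same norm. For signs obeying (6), Lemma A.4 gives

$$\langle f,Tw\rangle\ge\|x'\|_1-F(x)-\xi\Big(\ell+\sum_k|c_k|\Big)\|w\|\ge\tfrac12\|w\|. \tag{11}$$

Let $P$ be the projection onto the orthogonal complement of $w$. If $w\ne0$, then (11) gives $\|Pf\|\ge1/2$. The same bound holds if $w=0$, because the first block of $f$ lies in $\{\pm1\}^\ell$.

An $\varepsilon$-stationary state would be a constant $\delta^2$-run. Applying $P$ to (5) and using (7) would give $\|Pf\|\le\xi\le1/4$, a contradiction.

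Now suppose that a run converges with $w_t\to w_*\ne0$, and let $u=T\hat w_*$. Then $\langle w_t,u\rangle\to0$, and $\langle v_t,u\rangle\to0$ by (7). By (5) and (11), eventually $\langle w_{t+1}-w_t,u\rangle\ge\eta_t/8$, which is impossible. So heads 1 and 2 have the same limit in any convergent run.

**If $\chi$ is a proper coloring.** Let $w_*=(\chi,\chi)$. By Lemma A.4, every $\langle n_k,w_*\rangle$ is a nonzero integer, and the signs $\sigma_k^*=\operatorname{sign}\langle n_k,w_*\rangle$ satisfy $\sum_k\sigma_k^*d_k=w_*$.

Fix homes for the heads. Freeze the proper assignments that use the signs $\sigma_k^*$ and always give the first twin head 1. By Lemma A.1, the frozen update has a fixed point. We must check that the frozen assignments are optimal there.

The proof of Lemma A.2 used optimality only to ensure that reassignment does not increase $E$, so it applies to this constant trajectory. Steps 2 and 4 of Lemma A.3 used only properness, so they apply too. Steps 1 and 3 then show that all optimal assignments at this state are proper and have signs obeying (6).

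By (3), twins with target vector $y$ have guides $ry+(1-r)s_1$ and $ry+(1-r)s_2$. Since $r\le1$, this gives $v=\lambda'w$ with $0\le\lambda'\le\lambda$. Equation (5) becomes

$$(1+\beta-\lambda')\,w=w_*+\zeta,\qquad\|\zeta\|\le\xi .$$

For small inverse polynomial $\xi$, it follows that $w\ne0$ and $\sigma_k^*\langle n_k,w\rangle>\xi\|w\|$ for all $k$. So (6) forces the optimal signs to be $\sigma_k^*$.

Only the order of the twins remains. For $p=2$, exchanging them raises the cost by $2(1-r)\|s_1-s_2\|^2\ge0$. For $p=1$, we have $y=0$, and the frozen order costs $r(\|s_1\|+\|s_2\|)$. The other order costs

$$\|s_2-(1-r)s_1\|+\|s_1-(1-r)s_2\|\ge r(\|s_1\|+\|s_2\|)$$

by the triangle inequality. All frozen assignments are therefore optimal, and the state is a fixed point of LSP. Its heads are distinct, since $w\ne0$ and all other heads have different homes. $\square$

The consequence stated after Theorem 4.3 follows because a proposed rational state and its assignments can be checked in polynomial time. For $p=2$ this is a rational assignment problem. For $p=1$ and $N=2$ it is a comparison between two sums of two square roots.
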